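# Sharp First-Order Limits of Gaussian Sequential Detection When Sensors Must Decide Before They Communicate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed sequential detection when a sensor may transmit only after making its own irrevocable decision. There are $N$ sensors with independent Gaussian observations, each carrying Kullback–Leibler information $m$. Every sensor must keep both of its error probabilities below $\epsilon$. Put $L=\log(1/\epsilon)$ and
$$\tau=\frac1m\Big(\sqrt L-\sqrt{(L-u)_+}\Big)^2,\qquad\text{where } u>0 \text{ solves } e^u-1-u=\frac1{N\epsilon}.$$
We prove that as $\epsilon\to0$, uniformly in $N$ and $m$, the worst-case expected sample size is at least $(1-o(1))\tau$ on every network. On the complete network, a procedure that transmits only decisions attains $(1+o(1))\tau$, up to $O(\log^*L)$ additional steps. We also treat sparse networks. For fixed $m$, on bounded-degree networks whose balls grow at exponential rate $h\ge0$ up to radius $L/m$, the optimal expected sample size is asymptotic to $L/(m+h)$.

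**Keywords:** CISPRT, decentralized Wald problem, distributed detection, large networks, sequential detection, signaling.

## I. Introduction

In distributed sequential detection, sensors cooperate without a fusion center so that each can choose quickly between two hypotheses. At error level $\epsilon=e^{-L}$, a lone sensor running Wald's sequential probability ratio test (SPRT) [1] needs about $L/m$ observations, where $m$ is the Kullback–Leibler divergence. With the data of all $N$ sensors it would need about $L/(Nm)$.

Sahu and Kar [2] proposed the consensus+innovations SPRT (CISPRT) to obtain this gain by local averaging, and Liu and Mei [3] sharpened its performance bounds. For a fixed network, Li and Wang [4] showed that consensus tests come within an additive constant of the centralized SPRT. The unavoidable loss in the fixed-sample problem is identified in [5]. Liu and Mei set aside the optimality theory of their formulation, and single out $N\to\infty$ as a regime that needs new ideas.

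All these procedures let a sensor talk long before it can decide. In many systems, however, the first thing that others can see is the decision itself: an alarm is raised, or a trial is stopped. An early decision is then both a message and a commitment, so communication is paid for out of the sender's error budget. How much can a network gain under this restriction?

The question goes back to the decentralized Wald problem [6] and its version with signaling. For the latter, Nayyar and Teneketzis [7] established the threshold structure of optimal rules. Karamched et al. [8] analyzed Bayesian agents with prescribed thresholds who observe each other's decisions, and showed the role of the extreme first decider in large groups. For revisable actions and a fixed group, [9], [10] show that the asymptotic learning rate has a bound independent of the group size. To our knowledge, the optimal expected sample size with irrevocable decisions has not been determined for growing $N$.

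We determine it to first order for Gaussian data with equal Type I and Type II constraints, in two settings.

- **Complete networks.** A single formula holds uniformly in $N$, up to an additive term of order $\log^*L$. It shows a transition at $N\approx1/\epsilon$. With $N=\epsilon^{-\rho}$ sensors and $\rho<1$, the speed-up over a lone sensor is only $(1-\sqrt\rho)^{-2}$. When $N\epsilon\to\infty$, it is $2N\epsilon L^2$. These speed-ups hold whenever the sensors are weak enough for the additive term to be negligible.
- **Sparse networks.** When the degrees and $1/m$ are at most $e^{o(L)}$, one rule that ignores the topology is optimal at every sensor, up to $o(L/m)+3$ steps. The optimum depends only on the sizes of the balls around the sensor.

Our main tool is a potential function of the public likelihood ratio, which charges information to wrong decisions. Roughly, if no decision moves the public log-likelihood ratio by more than $u$, then learning the truth costs at least $1/(e^u-1-u)$ wrong decisions on average. The matching procedure lets only those sensors speak whose extreme data confirm the currently favored hypothesis. Confirmatory Poisson signals are known to be optimal in some single-agent models of information acquisition [11], [12], and we borrow that idea. Our rule for sparse networks uses a boundary of the shape introduced by Schwarz [13].

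Section II formulates the problem, and Section III states the results. Sections IV and V prove the two theorems, and Section VI concludes.

## II. Preliminaries and Background

### A. Distributed Sequential Detection Problems

The sensors are the vertices of a finite undirected graph. Write $d(i,j)$ for graph distance, and $V_i(r)$ for the number of sensors within distance $r$ of $i$.

At step $t=1,2,\dots$, sensor $i$ observes $y_i(t)$. Given the hypothesis, the observations are independent, with law $N(-\mu,\sigma^2)$ under $H_0$ and $N(\mu,\sigma^2)$ under $H_1$. Put
$$m=\frac{2\mu^2}{\sigma^2},\qquad \ell_i(t)=\frac{2\mu}{\sigma^2}\sum_{s\le t}y_i(s).$$
The local log-likelihood ratio $\ell_i(t)$ has law $N(-mt,2mt)$ under $H_0$ and $N(mt,2mt)$ under $H_1$. Each sensor may randomize using an independent private variable $U_i$. There is no common randomness.

At step $t$, sensor $i$ knows $U_i$, $y_i(1),\dots,y_i(t)$, and the messages its neighbors sent at earlier steps. Based on this information, it makes a decision $\delta_i\in\{0,1\}$ at a stopping time $T_i\ge1$. As in [2], [3], we impose the local constraints
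$$\mathbb P_0(\delta_i=1)\le\epsilon,\qquad \mathbb P_1(\delta_i=0)\le\epsilon,\qquad i=1,\dots,N. \tag{1}$$
The objective is to minimize $\max_{i,\theta}\mathbb E_\theta T_i$, where $\theta\in\{0,1\}$.

### B. Committed Procedures

A procedure is *committed* if no sensor $i$ transmits before step $T_i$. From step $T_i$ on, the sensor may keep sampling and may send arbitrary messages, including raw data. Its neighbors may draw inferences from the timing of messages and from silence.

A committed procedure is *decision-only* if the sole message of sensor $i$ is the bit $\delta_i$, broadcast at step $T_i$. Our lower bounds cover all committed procedures, and our upper bounds use decision-only ones.

### C. Elementary Facts

Let $Q$ be the standard normal tail function, so that $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. The hazard rate $-Q'(x)/Q(x)$ lies in $[x,x+1]$ for $x\ge0$. Integrating it gives
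$$za-\frac{a^2}2\le\log\frac{Q(z-a)}{Q(z)}\le za-\frac{a^2}2+a,\qquad 0\le a\le z. \tag{2}$$
If $Q(z)=\epsilon^{1+o(1)}$, then $z=(1+o(1))\sqrt{2L}$.

Let $g(x)=e^x-1-x$. For $x\ge0$ and $c\ge1$,
$$g(-x)\le\frac{x^2}2\le g(x)\le\frac{x^2e^x}2,\qquad g(cx)\ge c^2g(x),\qquad g(x)\le2(e^{x/2}-1)^2. \tag{3}$$
For the last inequality, the difference of the two sides vanishes at $0$ and has derivative $(e^{x/2}-1)^2$. The function $1/g$ is decreasing and convex on $(0,\infty)$, because $2g'^2-gg''=(e^x-1)^2+e^xg(-x)\ge0$.

Finally, $\log^*L$ is the number of times the logarithm must be applied to $L$ to reach a value of at most $1$.

## III. Optimal Performance of Committed Procedures

Define $u>0$ and $\tau$ by
$$g(u)=\frac1{N\epsilon},\qquad \tau=\frac1m\Big(\sqrt L-\sqrt{(L-u)_+}\Big)^2. \tag{4}$$
Our main result is the following theorem, which is proved in Section IV.

**Theorem 1.** *For every $\eta>0$ there are constants $\epsilon_0>0$ and $C_\eta$ such that the following hold for all $\epsilon<\epsilon_0$, $N\ge1$ and $m>0$.*

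*(a) On any network, every committed procedure satisfying (1) has*
$$\frac1{2N}\sum_{i=1}^N\big(\mathbb E_0T_i+\mathbb E_1T_i\big)\ge(1-\eta)\tau.$$

*(b) On the complete network, some decision-only procedure satisfies (1) and has*
$$\max_{i,\theta}\mathbb E_\theta T_i\le(1+\eta)\tau+\log^*L+C_\eta .$$

**Corollary 1.** *Let $\epsilon\to0$, with $N$ and $m$ varying so that $\tau/\log^*L\to\infty$. On the complete network, the optimal value of $\max_{i,\theta}\mathbb E_\theta T_i$ under (1) is $(1+o(1))\tau$, both for committed and for decision-only procedures. It has the following asymptotic forms.*

| Regime | Optimal value | Speed-up over $L/m$ |
|---|---|---|
| $(\log N)/L\to\rho\in[0,1)$ | $(1-\sqrt\rho)^2L/m$ | $(1-\sqrt\rho)^{-2}$ |
| $N\epsilon\to x\in(0,\infty)$ | $u^2/(4mL)$, where $g(u)=1/x$ | $4L^2/u^2$ |
| $N\epsilon\to\infty$ | $1/(2N\epsilon mL)$ | $2N\epsilon L^2$ |

*Proof of Corollary 1:* The first claim follows from Theorem 1. In the first regime, (4) gives $u=(1-\rho+o(1))L$. In the other two, $u$ is bounded, so $\tau\sim u^2/(4mL)$. In the third, $u\to0$ and $u^2/2\sim1/(N\epsilon)$. □

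On a sparse network a decision takes time to travel, and the optimum depends on the sensor. Define
$$\tau_i=\min_{r=0,1,2,\dots}\Big\{r+\frac1m\Big(\sqrt L-\sqrt{\log V_i(r)}\Big)_+^2\Big\}. \tag{5}$$
Taking $r=0$ shows that $\tau_i\le L/m$.

**Theorem 2.** *For every $\eta>0$ there are constants $\epsilon_0,c>0$ such that the following hold for all $\epsilon<\epsilon_0$.*

*(a) For any network and any $m>0$, every committed procedure satisfying (1) has $\mathbb E_\theta T_i\ge\tau_i-\eta L/m$ for all $i$ and $\theta$.*

*(b) If $m\ge\epsilon^{c}$, there is a decision-only rule, the same at every sensor and independent of the network, with the following property. On every network of maximum degree at most $\epsilon^{-c}$, it satisfies (1) and has $\mathbb E_\theta T_i\le\tau_i+\eta L/m+3$ for all $i$ and $\theta$.*

**Corollary 2.** *Fix $m>0$ and $h\ge0$, and let $\epsilon\to0$ along networks of bounded degree. Suppose that $\log V_i(r)=hr+o(L)$ uniformly for $r\le L/m$. Then the smallest value of $\mathbb E_\theta T_i$ over committed procedures satisfying (1) is*
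$$(1+o(1))\frac{L}{m+h}.$$

*Proof of Corollary 2:* Only $r\le L/m$ matters in (5). Hence $\tau_i$ is within $o(L)$ of the minimum of $r+(\sqrt L-\sqrt{hr})_+^2/m$ over this range. That minimum is $L/(m+h)$, attained at $r=hL/(m+h)^2$. Now apply Theorem 2. □

*Remark:* On rings and on grids of fixed dimension we have $h=0$. For fixed $m$, committed communication then brings no first-order gain, however many sensors there are. On a $\Delta$-regular graph of girth greater than $2L/m+1$, the network adds $\log(\Delta-1)$ to the Kullback–Leibler divergence in Wald's formula.

## IV. Proof of Theorem 1

The lower bound has two cases. When $N\epsilon$ is small, no sensor can afford to be the first to speak much before time $\tau$. Otherwise many sensors can speak early, and we compare the information they supply with the errors they make.

Fix a small $\eta>0$. It suffices to prove the theorem with factors $1-O(\eta)$ and $1+O(\sqrt\eta)$, where these two implied constants are absolute. Other constants may depend on $\eta$. All $o(1)$ terms refer to $\epsilon\to0$ and are uniform in $N$, $m$ and the network.

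Put $Z=\sqrt{2L}$, $u'=\min(u,L)$ and $a_*=\sqrt{2m\tau}$. By (4),
$$a_*=Z-\sqrt{Z^2-2u'},\qquad u'=a_*(Z-a_*/2). \tag{6}$$

### A. The Lower Bound When $N\epsilon$ Is Small

Let $Q(z)=2\epsilon$. Put $q(s)=2Q(z-\sqrt{2ms})$ for integers $s\ge1$, and $q(s)=0$ for $s\le0$.

**Lemma 1.** *Let $H_i(t)=\sum_kq(t-d(i,k))$. If $H_i(t)\le1/2$, then every committed procedure satisfying (1) has $\mathbb P_\theta(T_i\le t)\le H_i(t)$ for $\theta=0,1$.*

*Proof:* Let $T_j^\circ$ and $\delta_j^\circ$ be the time and value of the decision that sensor $j$ would make if it never received a message. These pairs are independent across sensors. If $T_j\le s$, then either $T_j^\circ=T_j$ or a neighbor of $j$ decided by step $s-1$. By induction on $s$,
$$T_j\le s\quad\Longrightarrow\quad T_k^\circ\le s-d(j,k)\ \text{ for some }k. \tag{7}$$
It therefore suffices to prove that $\mathbb P_\theta(T_j^\circ\le s)\le q(s)$ whenever $s+d(i,j)\le t$. We use induction on $s$, the case $s\le0$ being trivial.

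Let $A$ be the event that $T_k^\circ>s-d(j,k)$ for all $k\ne j$. Since $s-d(j,k)\le t-d(i,k)$, the induction hypothesis gives $\mathbb P_\theta(A)\ge1-H_i(t)\ge1/2$.

On $A\cap\{T_j^\circ\le s\}$, no neighbor of $j$ decides before step $T_j^\circ$. Otherwise (7), applied to that neighbor, would give a sensor $k$ with $T_k^\circ<T_j^\circ$ and $T_k^\circ\le s-d(j,k)$. Hence $\delta_j=\delta_j^\circ$ on this event. Since $A$ is independent of the data of sensor $j$, (1) gives
$$\mathbb P_\theta(T_j^\circ\le s,\ \delta_j^\circ\ne\theta)\le2\epsilon,\qquad\theta=0,1.$$
By the Neyman–Pearson lemma, $\mathbb P_\theta(T_j^\circ\le s,\ \delta_j^\circ=\theta)\le Q(z-\sqrt{2ms})$. The two bounds add to at most $q(s)$. □

Take $t=\lfloor(1-\eta)^2\tau\rfloor$ and $a=\sqrt{2mt}$. For small $\epsilon$ we have $a\le(1-\eta)a_*\le z\le Z$. By (2) and (6),
$$\log\frac{Q(z-a)}{2\epsilon}\le Za-\frac{a^2}2+a\le(1-\eta^2)u'+\frac{2u'}Z\le\Big(1-\frac{\eta^2}2\Big)u .$$
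Thus $H_i(t)\le Nq(t)\le4e^{(1-\eta^2/2)u}/g(u)$. This is at most $\eta$ once $u$ exceeds a constant $u_0=u_0(\eta)$. Lemma 1 then gives $\mathbb E_\theta T_i\ge(1-\eta)^3\tau$, which proves part (a) when $u>u_0$.

### B. The Lower Bound When $N\epsilon$ Is Not Small

Suppose that $u\le u_0$. Then $N\epsilon\ge1/g(u_0)$, and (3) and (4) give
$$u^2\le4mL\tau\le(1+o(1))u^2,\qquad 2/u^2\le e^{u_0}N\epsilon . \tag{8}$$
Let $M\ge1$ be a large constant, to be chosen at the end, and put
$$n=\lfloor M\tau\rfloor,\qquad K=\lceil MN\epsilon\rceil.$$
Then $mn=o(1)$ and $K=O(N\epsilon)=o(N)$. We may assume that $n\ge1$, since otherwise $T_i\ge1>\tau$. We may also assume that all expected stopping times are finite.

Let $T$ be the $K$-th smallest of the $T_i$, and write $\bar{\mathbb P}=(\mathbb P_0+\mathbb P_1)/2$. At least $N-K$ sensors have $T_i\ge T$, so it suffices to show that $\bar{\mathbb E}T\ge(1-O(\eta))\tau$.

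**Step 1: an observer.** Let $\omega_i=(U_i,y_i(1),\dots,y_i(n))$. An observer goes through the turns $(t,i)$, $t\le n$, in lexicographic order. It halts after the turn containing the $K$-th decision, if there is one. Each sensor is initially *hidden*, and becomes *exposed* when the observer learns $\omega_i$. The rules below expose a sensor no later than the turn in which it decides.

Only sensors that have decided can transmit. So at turn $(t,i)$ the observer can reconstruct every message sent before step $t$. It therefore knows the set $C$ of values of $\omega_i$ for which $i$ is undecided after step $t-1$. It also knows the subset $C'$ for which $i$ is undecided after step $t$.

If $i$ is already exposed, the observer learns nothing new at this turn. If $i$ is hidden, there are two cases.

- If $\mathbb P_0(C')<1/2$, the observer learns $\omega_i$. We call this a *forced exposure*.
- Otherwise, it either learns that $\omega_i\in C'$ (a *silence*), or learns that $\omega_i\notin C'$ together with $U_i,y_i(1),\dots,y_i(t)$ (an *announcement*). After an announcement, it learns the rest of $\omega_i$ in a separate update (a *completion*).

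Between turns, the observer's knowledge consists of the exposed values and one constraint $\omega_j\in C_j$ for each hidden sensor, with $\mathbb P_0(C_j)\ge1/2$. Given this knowledge, the hidden $\omega_j$ are independent under $H_\theta$, with laws $\mathbb P_\theta(\cdot\mid C_j)$.

At a turn $(t,i)$ with $i$ hidden, put $p_{t,i}=\mathbb P_0(C\setminus C'\mid C)$. This is the conditional probability under $H_0$ of a decision in that turn. Summing over the turns actually taken,
$$\mathbb E_0\sum p_{t,i}\le K. \tag{9}$$
At a forced exposure, $\prod_{s\le t}(1-p_{s,i})<1/2$, and hence $\sum_{s\le t}p_{s,i}>1/2$. So under $H_0$ the expected number of forced exposures is at most $2K$.

**Step 2: the potential.** Let $\Lambda$ be the likelihood ratio of $H_1$ to $H_0$ based on the observer's knowledge. It is a $\mathbb P_0$-martingale starting at $1$. Define
$$f(x)=\begin{cases}x(2-\log x),&0<x\le1,\\ 2+\log x,&x\ge1.\end{cases}$$
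Then $f(1)=2$, $f''(x)=-\min(x^{-1},x^{-2})$, and $0\le f(x)\le2\sqrt x\le1+x$.

Define the *cost* of an update from $\Lambda$ to $\Lambda'=\Lambda e^J$ as
$$D=f(\Lambda)+f'(\Lambda)(\Lambda'-\Lambda)-f(\Lambda')=\int_\Lambda^{\Lambda'}(\Lambda'-x)\,|f''(x)|\,dx\ \ge0.$$
Bounding $|f''(x)|$ by $x^{-2}$ and by $x^{-1}$ in turn gives
$$D\le\min\{g(J),\ \Lambda'g(-J)\}\le\min(1,\Lambda')\,g(|J|). \tag{10}$$
Let $F_t$ be the value of $\mathbb E_0f(\Lambda)$ after all turns of step $t$, with $\Lambda$ frozen once the observer halts. Thus $F_0=2$. By the martingale property, $F_{t-1}-F_t$ is the $\mathbb P_0$-expected total cost of the updates in step $t$.

**Step 3: the cost of everything except announcements.** Put
$$\kappa^2=\mathbb E_0(e^{\ell_i(n)}-1)^2=e^{2mn}-1\le4mn.$$
For a set $A$ of values of $\omega_i$, let $\nu(A)=\mathbb P_1(A)-\mathbb P_0(A)$ and $\phi(A)=\mathbb P_1(A)/\mathbb P_0(A)$. The Cauchy–Schwarz inequality gives $|\nu(A)|\le\kappa\sqrt{\mathbb P_0(A)}$. If $\mathbb P_0(A)\ge1/2$ and $\epsilon$ is small, it follows that $\phi(A)\ge1/2$ and $|\log\phi(A)|\le3\kappa$.

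At a silence, $J=\log\phi(C')-\log\phi(C)$. We have
$$|\phi(C')-\phi(C)|=\frac{|p_{t,i}\,\nu(C)-\nu(C\setminus C')|}{\mathbb P_0(C')}\le4\kappa\sqrt{p_{t,i}}.$$
Therefore $|J|\le8\kappa\sqrt{p_{t,i}}\le1$, and $D\le g(J)\le J^2\le256\,mn\,p_{t,i}$.

For a completion or a forced exposure, the conditional mean of $g(J)$ under $H_0$ is the Kullback–Leibler divergence of what is learned. This is at most $mn$ for a completion. By the chain rule, it is at most $mn/\mathbb P_0(C)\le2mn$ for a forced exposure. Together with (9), these bounds give
$$\mathbb E_0[\text{total cost of silences, completions and forced exposures}]\le300\,Kmn. \tag{11}$$

**Step 4: announcements are paid for by errors.** For real $t\ge0$, put
$$b(t)=2(1+\eta)\sqrt{mL(t+\eta\tau)},\qquad w(t)=\frac1{g(b(t))}.$$
The weight $w$ is decreasing and convex, because $b$ is increasing and concave while $1/g$ is decreasing and convex. By (3) and (8), $b(M\tau)$ is bounded by a constant $b_0$, and
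$$w(0)\le\frac1{2\eta mL\tau}\le\frac{e^{u_0}}\eta N\epsilon,\qquad w(M\tau)\le\frac{e^{u_0}}MN\epsilon. \tag{12}$$
We claim that
$$\sum_{t=1}^nw(t)(F_{t-1}-F_t)\le(2+o(1))N\epsilon. \tag{13}$$
The updates in (11) contribute at most $300Kmn\,w(0)\le150KM/(\eta L)=o(N\epsilon)$ to this sum.

At an announcement, $J=\ell_i(t)-\log\phi(C)$. Hence $|J|\le Y_i\,b(t)$, where
$$Y_i=\max_{1\le t\le n}\frac{|\ell_i(t)|+3\kappa}{b(t)}.$$
By (10) and (3),
$$w(t)D\le\min(1,\Lambda')+Y_i^2e^{b_0Y_i}\mathbf 1\{Y_i>1\}. \tag{14}$$

Consider the first term of (14). Bound it by $1$ when $\delta_i=1$, and by $\Lambda'$ when $\delta_i=0$. Its $\mathbb P_0$-expectation on the event that turn $(t,i)$ is an announcement is then at most
$$\mathbb P_0(T_i=t,\ \delta_i=1)+\mathbb P_1(T_i=t,\ \delta_i=0).$$
By (1), these quantities sum to at most $2N\epsilon$.

For the second term, write $\ell_i(t)=-mt+\sqrt{2m}\,W(t)$ under $H_0$, with $W$ a standard Brownian motion. For small $\epsilon$, we have $mt+3\kappa\le\eta\sqrt{mL(t+\eta\tau)}$ for all $t\le n$. So if $Y_i>y\ge1$, then for some $t\le M\tau$,
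$$|W(t)|>y(1+\eta/2)\sqrt{2L(t+\eta\tau)}.$$
Cover $[0,M\tau]$ by $\lceil M/\eta\rceil$ consecutive intervals of length $\eta\tau$. On the $k$-th interval, $t\le k\eta\tau\le t+\eta\tau$. The reflection principle therefore gives
$$\mathbb P_0(Y_i>y)\le2\lceil M/\eta\rceil\,e^{-(1+\eta)y^2L},\qquad y\ge1.$$
Thus the second term of (14) has mean $O(\epsilon^{1+\eta})$. Each sensor makes at most one announcement, so these terms contribute $o(N\epsilon)$ in total. This proves (13).

**Step 5: $K$ decisions exhaust the potential.** Split $\{T\le t\}$ into two events $A_0$ and $A_1$ according to the majority of the first $K$ decisions, with ties assigned to $A_1$. The observer knows both events after step $t$.

A wrong majority requires at least $K/2$ wrong decisions. By Markov's inequality, $\mathbb P_0(A_1)$ and $\mathbb P_1(A_0)$ are at most $2N\epsilon/K\le2/M$. Hence, for $j=0,1$,
$$\mathbb E_0[f(\Lambda);A_j]\le2\,\mathbb E_0[\sqrt\Lambda;A_j]\le2\sqrt{\mathbb P_0(A_j)\mathbb P_1(A_j)}\le3/\sqrt M .$$
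On $\{T>t\}$ we use $f(\Lambda)\le1+\Lambda$. This gives
$$2-F_t\ge2\,\bar{\mathbb P}(T\le t)-6/\sqrt M.$$
Summation by parts, followed by Jensen's inequality, yields
$$\sum_{t=1}^nw(t)(F_{t-1}-F_t)\ge2\,\bar{\mathbb E}[w(T);T\le n]-\frac{6w(0)}{\sqrt M}\ge2w(\bar{\mathbb E}T)-2w(M\tau)-\frac{6w(0)}{\sqrt M}.$$

Compare this with (13) and use (12). For $M$ large in terms of $\eta$, and $\epsilon$ small,
$$w(\bar{\mathbb E}T)\le(1+\eta)N\epsilon=\frac{1+\eta}{g(u)}.$$
By (3), this forces $b(\bar{\mathbb E}T)\ge u/(1+\eta)$. Finally, (8) gives
$$\bar{\mathbb E}T\ge\frac{u^2}{4mL(1+\eta)^4}-\eta\tau\ge(1-O(\eta))\tau .$$
This completes the proof of part (a).

### C. A Matching Procedure

If $u\ge(1-3\eta)L$, let each sensor run its own SPRT with thresholds $\pm L$. This satisfies (1). For i.i.d. increments $X$ with positive mean, Lorden's inequality [14] bounds the expected overshoot of a level by $\mathbb EX_+^2/\mathbb EX$. With Wald's identity, it gives
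$$\mathbb E_\theta T_i\le\frac{L+2}m+1\le(1+O(\sqrt\eta))\tau+1.$$

From now on, assume that $u<(1-3\eta)L$. Put
$$v=(1+\eta)u\le(1-2\eta)L,\qquad \psi=\frac1{g(v)},\qquad \epsilon_*=\frac\psi N\le\frac\epsilon{(1+\eta)^2}.$$

**Parameters.** Let $\gamma\in(0,1)$ be a small constant, chosen below in terms of $\eta$. Choose an integer $R$ such that $A_0=R\gamma$ satisfies $A_0\ge48$ and $18e^{-A_0/8}\le\eta/2$. Define
$$A_j=\min(e^{A_{j-1}/8},\,8L),$$
up to the first index $j_*$ with $A_{j_*}=8L$. Before the cap is reached, $A_j/16\ge e^{A_{j-1}/16}$. Therefore
$$j_*\le\log^*L,\qquad \sum_{j=1}^{j_*}e^{-A_{j-1}/8}\le9e^{-A_0/8}.$$
Take consecutive disjoint intervals $I_1,\dots,I_{R+j_*}$, with $|I_k|=\gamma\epsilon_*$ for $k\le R$ and $|I_{R+j}|=A_j\epsilon_*$. For small $\epsilon$, their total length $\beta$ is at most $L^2\epsilon$.

**Labels.** In this subsection let $Q(z)=L^2\epsilon$, so that $z=(1-o(1))Z$. Put
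$$a=z-\sqrt{z^2-2v}=\frac{2v}{z+\sqrt{z^2-2v}},\qquad t_0=\Big\lceil\frac{a^2}{2m}\Big\rceil.$$
Comparing with $a_*=2u/(Z+\sqrt{Z^2-2u})$ shows that $t_0\le(1+O(\sqrt\eta))\tau+1$.

From its first $t_0$ observations, adding private noise if necessary, each sensor forms a statistic with law $N(-a/2,1)$ under $H_0$ and $N(a/2,1)$ under $H_1$. It takes label $1$ if the statistic exceeds $z-a/2$, label $0$ if the statistic is below $-(z-a/2)$, and no label otherwise.

The wrong label has probability $Q(z)\ge\beta$. By (2), the correct label has probability $Q(z-a)\ge e^vQ(z)$. By randomly flipping the label and then randomly erasing it, the sensor makes these two probabilities exactly $\beta$ and $e^v\beta$. A labeled sensor then draws a uniform *mark* in $\bigcup_kI_k$. Thus
$$\mathbb P_\theta(\text{label }1-\theta,\text{ mark in }I_k)=|I_k|,\qquad \mathbb P_\theta(\text{label }\theta,\text{ mark in }I_k)=e^v|I_k|.$$
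The probability of having a label is $p=\beta(1+e^v)\le2L^2\epsilon^{2\eta}=o(1)$.

**Rounds.** Round $k$ takes place at step $t_0+k-1$. It has a *side* $s_k\in\{0,1\}$, which every undecided sensor computes from earlier decisions. The sensors with label $s_k$ and mark in $I_k$ decide $s_k$. Let $n_k$ be their number.

1. Start from $\lambda_0=0$. For $k\le R+1$, set $s_k=1$ if $\lambda_{k-1}\ge0$, and $s_k=0$ otherwise. For $k\le R$, update
$$\lambda_k=\lambda_{k-1}+(2s_k-1)\big(vn_k-\gamma\psi(e^v-1)\big).$$
2. For $R<k\le R+j_*$, keep the side if $n_k$ is at least as likely under $\mathrm{Bin}(N,e^v|I_k|)$ as under $\mathrm{Bin}(N,|I_k|)$. Otherwise switch it.
3. In round $R+j_*+1$, all remaining sensors decide for the current side.

Every sensor has $T_i\le t_0+R+\log^*L$, which is the required delay. It remains to verify (1).

The side $s_k$ depends only on the labels with marks in $I_1\cup\dots\cup I_{k-1}$. For these, conditioning on sensor $i$ having a wrong label with mark in $I_k$ is the same as conditioning on its having no mark in the earlier intervals. The latter event has probability at least $1-p$. Hence
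$$\mathbb P_\theta(\delta_i\ne\theta)\le\frac1{1-p}\sum_{k=1}^{R+j_*}|I_k|\,\mathbb P_\theta(s_k\ne\theta)+\mathbb P_\theta(s_{R+j_*+1}\ne\theta). \tag{15}$$
We treat $\theta=0$. For $\theta=1$, the same argument applies to $-\lambda$.

**The first $R$ rounds.** The total variation distance between $\mathrm{Bin}(N,p')$ and the Poisson law with the same mean is at most $p'$ [15]. Apply this to the number of marks in $I_1\cup\dots\cup I_R$. At a cost of at most $p$ in any probability, we may take the $2R$ counts, indexed by label and interval, to be independent Poisson variables. Their means are $\gamma\psi$ for label $1$ and $\gamma\psi e^v$ for label $0$.

In this Poisson model, each increment $J=\lambda_k-\lambda_{k-1}$ is an exact log-likelihood ratio. Conditionally on the past, and using (3),
$$\mathbb E_0e^J=1,\qquad \mathbb E_0e^{J/2}=\exp\Big(-\frac{\gamma\psi}2(e^{v/2}-1)^2\Big)\le e^{-\gamma/4}. \tag{16}$$
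In a round with side $1$, we have $J=-\gamma+v(n_k-\gamma\psi)$, so $\mathbb E_0J=-\gamma$. Since $v^2\psi\le2$, the Poisson lower-tail bound gives $\mathbb P_0(J\le-\gamma-x)\le e^{-x^2/(4\gamma)}$ for $x\ge0$. Thus $\mathbb E_0J_-^3\le c_0\gamma^{3/2}$ for an absolute constant $c_0$.

Put $\zeta=\eta/4$, and define
$$B(\lambda)=\begin{cases}e^{\lambda+\zeta},&\lambda\le-\zeta,\\1+\lambda+\zeta,&\lambda\ge-\zeta.\end{cases}$$
This is a nonnegative concave function of $e^\lambda$, so $B(\lambda_k)$ is a supermartingale by (16). For $\lambda\ge0$, the first inequality in (3) gives
$$B(\lambda+J)\le B(\lambda)+J+\frac{J^2}2\mathbf 1\{J<-\zeta\}\le B(\lambda)+J+\frac{J_-^3}{2\zeta}.$$
Choose $\gamma$ so that $c_0\sqrt\gamma\le2\zeta^2$. Each round with side $1$ then lowers $B$ by at least $\gamma(1-\zeta)$ in conditional mean. Since $B(0)=1+\zeta$, the Poisson model satisfies
$$\gamma\sum_{k\le R}\mathbb P_0(s_k=1)\le\frac{1+\zeta}{1-\zeta}\le1+\eta .$$
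Returning to the actual model, we obtain
$$\sum_{k\le R}|I_k|\,\mathbb P_0(s_k=1)\le(1+\eta+A_0p)\,\epsilon_*. \tag{17}$$
By (16) and Markov's inequality, we also have $\mathbb P_0(s_{R+1}=1)\le e^{-A_0/4}+p\le2e^{-A_0/4}$ for small $\epsilon$.

**The remaining rounds.** The numbers of correct and wrong labels with marks in $I_{R+j}$ have the two binomial laws in rule 2. The side $s_{R+j+1}$ can be wrong only if that rule would misclassify one of these two counts. By the Bhattacharyya bound and (3), each misclassification has probability at most
$$\exp\Big(-\frac{A_j\psi}2(e^{v/2}-1)^2\Big)\le e^{-A_j/4}.$$
Thus $\mathbb P_0(s_{R+j+1}=1)\le2e^{-A_j/4}$ for $0\le j\le j_*$, and
$$\sum_{j=1}^{j_*}|I_{R+j}|\,\mathbb P_0(s_{R+j}=1)\le2\epsilon_*\sum_{j=1}^{j_*}e^{-A_{j-1}/8}\le\frac\eta2\,\epsilon_*. \tag{18}$$
The last term of (15) is at most $2e^{-2L}=2\epsilon^2$. Substituting (17) and (18) into (15) gives
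$$\mathbb P_\theta(\delta_i\ne\theta)\le\frac{1+3\eta/2+o(1)}{(1+\eta)^2}\,\epsilon+2\epsilon^2\le\epsilon$$
for small $\epsilon$. This proves Theorem 1. □

## V. Proof of Theorem 2

Again fix a small $\eta>0$. It suffices to prove both parts with $O(\eta)L/m$ in place of $\eta L/m$.

### A. The Lower Bound

We apply Lemma 1, with $Q(z)=2\epsilon$ as there, at $t=\lfloor\tau_i-\eta L/m\rfloor$. We may assume that $t\ge1$.

List the sensors in order of distance from $i$, and let $r_k$ be the distance of the $k$-th. Then $V_i(r_k)\ge k$. If $r_k<t$, (5) gives
$$0<m(t-r_k)\le\big(\sqrt L-\sqrt{\log k}\big)_+^2-\eta L.$$
Hence $k\le e^L$ and
$$\sqrt{m(t-r_k)}\le\sqrt L-\sqrt{\log k}-\eta\sqrt L/2.$$
For small $\epsilon$ we have $z\ge(1-\eta/4)\sqrt{2L}$, and therefore
$$q(t-r_k)\le\exp\Big(-\big(\sqrt{\log k}+\eta\sqrt L/4\big)^2\Big)\le\frac1k\,e^{-\eta^2L/16}.$$
Summing over $k\le e^L$ gives $H_i(t)\le(1+L)e^{-\eta^2L/16}\le\eta$. By Lemma 1,
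$$\mathbb E_\theta T_i\ge(1-\eta)(\tau_i-\eta L/m)\ge\tau_i-2\eta L/m .$$

### B. A Matching Rule

Take $c=\eta/8$, and put
$$L'=(1+\eta)^2L,\qquad t_0=\lceil\eta L/m\rceil,\qquad t_1=\lceil4L'/m\rceil.$$
The *vote* of sensor $j$ is the hypothesis favored by $\ell_j(t_0)$. It is wrong with probability at most $e^{-mt_0/4}\le\epsilon^{\eta/4}$. Define
$$S_j(s)=\ell_j(t_0+s)-\ell_j(t_0),\qquad \Gamma(s)=\big(2\sqrt{msL'}-ms\big)_+ .$$
The processes $S_j$ are independent of all votes. At step $t_0+s$, $s\ge1$, an undecided sensor $j$ acts as follows.

1. If $|S_j(s)|\ge\Gamma(s)$, it decides according to the sign of $S_j(s)$.
2. Otherwise, if some neighbor has announced a decision equal to its vote, it adopts that decision.

Since $\Gamma(t_1)=0$, every sensor decides by step $t_0+t_1$.

**Error probabilities.** As in [2], [3], we sum Gaussian tails over time. The probability that $S_j$ crosses the wrong boundary at some $s\le t_1$ is at most $t_1Q(\sqrt{2L'})$. This is at most $\epsilon/2$ for small $\epsilon$, because $m\ge\epsilon^c$.

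If sensor $i$ errs, trace its decision back to the source. This gives a self-avoiding path $i=j_0,\dots,j_k$ on which $j_0,\dots,j_{k-1}$ have wrong votes and $S_{j_k}$ crosses the wrong boundary. Hence
$$\mathbb P_\theta(\delta_i\ne\theta)\le\frac\epsilon2\sum_{k\ge0}\big(\epsilon^{-c}\epsilon^{\eta/4}\big)^k\le\epsilon .$$

**Expected sample sizes.** By symmetry, we may work under $H_1$. Let $r\le L/m$ attain the minimum in (5). Let $\mathcal B$ consist of the
$$n=\min\{V_i(r),\lfloor e^{(1-\eta)L}\rfloor\}$$
sensors nearest to $i$. It contains a shortest path from each of its members to $i$. Put
$$s=\Big\lceil\frac1m\big((1+2\eta)\sqrt L-\sqrt{\log n}\big)^2\Big\rceil .$$
Since $\sqrt L-\sqrt{\log n}\le(\sqrt L-\sqrt{\log V_i(r)})_++\eta\sqrt L$, we have
$$r+s\le\tau_i+O(\eta)L/m+1.$$

The events $G_j=\{S_j(s)\ge\Gamma(s)\}$, $j\in\mathcal B$, are independent. We claim that at least one occurs with probability $1-o(1)$. If $\Gamma(s)=0$, each has probability at least $1-\epsilon$. Otherwise,
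$$\mathbb P_1(G_j)=Q\big(\sqrt{2L'}-\sqrt{2ms}\big)\ge Q\big(\sqrt2(\sqrt{\log n}-\eta\sqrt L)\big).$$
When $\sqrt{\log n}\le\eta\sqrt L/2$, this tends to $1$. In the remaining case, the bound $Q(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(x+1))$, used at $x=\sqrt2(\sqrt{\log n}-\eta\sqrt L/2)$, shows that $n\mathbb P_1(G_j)$ is at least a constant multiple of $e^{\eta^2L/4}/\sqrt L$. This tends to infinity, which proves the claim.

Take the first $j\in\mathcal B$ for which $G_j$ occurs, and a fixed shortest path from $j$ to $i$. This choice is independent of the votes. So all votes on the path are correct, except with probability at most $(r+1)\epsilon^{\eta/4}=o(1)$. No sensor in $\mathcal B$ errs, except with probability at most $n\epsilon\le\epsilon^\eta$.

Outside these exceptional events, sensor $j$ decides $1$ by step $t_0+s$. Each subsequent sensor on the path decides $1$ at most one step after its predecessor. Therefore
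$$\mathbb E_1T_i\le t_0+s+r+o(1)\,t_1\le\tau_i+O(\eta)L/m+3 .$$
This proves Theorem 2. □

## VI. Conclusions

We have determined the first-order cost of requiring Gaussian sensors to decide before they communicate, under equal error constraints. On complete networks, it is given uniformly in $N$ by the equation $e^u-1-u=1/(N\epsilon)$, up to $O(\log^*L)$ steps. On sparse networks with sensors that are not exponentially weak, it is given by the growth of balls, up to $o(L/m)+3$ steps. In both settings, and to this accuracy, the decision bit alone is as useful as unrestricted communication after deciding.

When $\log N=o(L)$, committed sensors gain nothing to first order over working alone. In that range, the first-order advantage of consensus procedures such as the CISPRT depends entirely on their being allowed to communicate before deciding.

Several questions remain open. We have not treated unequal error constraints, non-Gaussian data, or the exact constant at fixed $\epsilon$. We have not shown that the term $\log^*L$ is necessary. Our upper bounds also do not cover incomplete networks whose degrees are a large power of $1/\epsilon$.

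## References

[1] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, no. 2, pp. 117–186, 1945.

[2] A. K. Sahu and S. Kar, "Distributed sequential detection for Gaussian shift-in-mean hypothesis testing," *IEEE Trans. Signal Process.*, vol. 64, no. 1, pp. 89–103, 2016.

[3] K. Liu and Y. Mei, "Improved performance properties of the CISPRT algorithm for distributed sequential detection," manuscript, 2019.

[4] S. Li and X. Wang, "Fully distributed sequential hypothesis testing: Algorithms and asymptotic analyses," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 2742–2758, 2018.

[5] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[6] D. Teneketzis and Y.-C. Ho, "The decentralized Wald problem," *Information and Computation*, vol. 73, no. 1, pp. 23–44, 1987.

[7] A. Nayyar and D. Teneketzis, "Signaling in sensor networks for sequential detection," *IEEE Trans. Control Netw. Syst.*, vol. 2, no. 1, pp. 36–46, 2015.

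[8] B. Karamched, M. Stickler, W. Ott, B. Lindner, Z. P. Kilpatrick, and K. Josić, "Heterogeneity improves speed and accuracy in social networks," *Phys. Rev. Lett.*, vol. 125, 218302, 2020.

[9] W. Huang, P. Strack, and O. Tamuz, "Learning in repeated interactions on networks," *Econometrica*, vol. 92, no. 1, pp. 1–27, 2024.

[10] F. Brandl, "The social learning barrier," arXiv:2504.12136, 2025.

[11] Y.-K. Che and K. Mierendorff, "Optimal dynamic allocation of attention," *Amer. Econ. Rev.*, vol. 109, no. 8, pp. 2993–3029, 2019.

[12] W. Zhong, "Optimal dynamic information acquisition," *Econometrica*, vol. 90, no. 4, pp. 1537–1582, 2022.

[13] G. Schwarz, "Asymptotic shapes of Bayes sequential testing regions," *Ann. Math. Statist.*, vol. 33, no. 1, pp. 224–236, 1962.

[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, no. 2, pp. 520–527, 1970.

[15] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, no. 3, pp. 473–480, 1984.
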